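\documentclass[letterpaper,10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\Tr}{Tr}

\title{On the submartingale property of fidelity\\
for diffusive quantum filters: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Amini, Mirrahimi and Rouchon: for a
finite-dimensional stochastic master equation driven by a Wiener process, the
fidelity between the true state and a filter with the same model and an
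arbitrary initial state is a submartingale. Both states may be mixed, of any
rank. It\^o's product rule shows that the fidelity is the squared trace norm of
a matrix martingale divided by a positive scalar martingale. The triangle and
Cauchy--Schwarz inequalities then give the theorem. The proof uses no
approximation, no change of measure and no optimal purification.
\end{abstract}

\section{Introduction}

A quantum system under continuous observation follows a stochastic master
equation, a description that goes back to Davies~\cite{Dav} and
Belavkin~\cite{Bel}. An observer who does not know the initial state can feed
the measurement record into the same equation, started from a guess. One then
asks whether this quantum filter moves towards the true state or away from it.

\medskip

Amini, Mirrahimi and Rouchon~\cite{AMR} showed that, for finite-dimensional
diffusive models, the fidelity between the two states is a submartingale. This
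extended the pure-state result of~\cite{Dio}. It is a stability statement only:
convergence of the filter needs further hypotheses~\cite{vH,ABP}. Because the
second derivatives of the fidelity are hard to handle, the proof in~\cite{AMR}
approximates the diffusion by a jump process, and the jump process by a Markov
chain. It then applies Rouchon's discrete-time theorem~\cite{Rou}, which rests
on Uhlmann's theorem and a unitary dilation. Amini, Pellegrini and
Rouchon~\cite{APR} cover more general models with a single passage to the limit.
They need tightness, convergence of generators and, again, the discrete-time
theorem. These are the two proofs known to us; see \cite[Section~4.2]{LZGD} for
a recent survey.

Here we stay in continuous time and establish the identity
\[
F(\rho_t,\hr_t)=\frac{\|Z_t\|_1^2}{r_t},
\]
where $Z_t$ is a matrix martingale, $r_t$ is a positive scalar martingale and
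$\|\cdot\|_1$ is the trace norm. The theorem follows from it in one line. We
apply It\^o's rule to products and never to the fidelity, of which we use only
the definition.

Several ingredients have close antecedents. Unnormalized filters and linear
propagators are classical~\cite{BG}. The martingale $U_t^\dag U_t$ below is a
variant of the one introduced by Benoist, Fraas, Pautrat and
Pellegrini~\cite{BFPP}. The closest work is that of Amini, Bompais and
Pellegrini~\cite[Propositions~2.3 and~3.1]{ABP}. They express the fidelity
through that martingale, when $\ker\hr_0\subset\ker\rho_0$, in order to find its
limit, and they quote the submartingale property from~\cite{Rou,APR}. Writing a
state as $XX^\dag$ is purification in matrix form, and the proof in~\cite{Rou}
also ends with the Cauchy--Schwarz inequality. In discrete time, Bompais, Amini,
Garrahan and Gu\c{t}\u{a}~\cite[Proposition~2.4]{BAGG} combine the triangle
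inequality for the Frobenius norm with Cauchy--Schwarz to study the purity of a
single trajectory. Our contribution is the direct proof through the identity
above.

\medskip

Section~\ref{sec:main} sets out the model and states Theorem~\ref{thm:main}.
Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:test} works
out a two-level example, and Section~\ref{sec:end} adapts the argument to
diffusive models with unread channels.

\section{Main result}\label{sec:main}

Fix a finite dimension $N$ and write
\[
\DD:=\{\rho\in\CC^{N\times N}\mid \rho=\rho^\dag,\ \rho\ge0,\ \Tr\rho=1\}.
\]
On a filtered probability space $(\Omega,(\FF_t)_{t\ge0},\mathbb P)$ satisfying
the usual conditions, the true state $\rho_t$ and the record $y_t$ obey
\begin{equation}\label{eq:true}
d\rho_t=\GG(\rho_t)\,dt+\Lambda(\rho_t)\,dW_t,\qquad
dy_t=\Tr\big((L+L^\dag)\rho_t\big)\,dt+dW_t,
\end{equation}
where
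\begin{itemize}
\item $W$ is a real $(\FF_t)$-Wiener process;
\item $H$ is a Hermitian matrix and $L$ is any matrix in $\CC^{N\times N}$;
\item $\GG(\rho):=-\tfrac{i}{\hbar}(H\rho-\rho H)+\LL(\rho)$, with
$\LL(\rho):=L\rho L^\dag-\half(L^\dag L\rho+\rho L^\dag L)$;
\item $\Lambda(\rho):=L\rho+\rho L^\dag-\Tr\big((L+L^\dag)\rho\big)\rho$.
\end{itemize}
The filter $\hr_t$ is driven by the same record:
\begin{equation}\label{eq:filter}
d\hr_t=\GG(\hr_t)\,dt
+\Lambda(\hr_t)\Big(dy_t-\Tr\big((L+L^\dag)\hr_t\big)\,dt\Big).
\end{equation}
It is classical that these equations preserve $\DD$ (see~\cite{BG}).
Accordingly, a solution means a continuous adapted pair with values in
$\DD\times\DD$. The matrices $H$ and $L$ may depend on time, and may be random,
as under feedback. We then require them to be progressively measurable, bounded
by a constant on each bounded time interval, and the same in~\eqref{eq:true}
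and~\eqref{eq:filter}.

For positive semidefinite matrices $P$ and $Q$, the fidelity is
\begin{equation}\label{eq:fid}
F(P,Q):=\Big(\Tr\sqrt{\sqrt P\,Q\,\sqrt P}\Big)^2 .
\end{equation}
It is bounded on $\DD\times\DD$, and $F(P,cQ)=c\,F(P,Q)$ for $c\ge0$. We
abbreviate $F_t:=F(\rho_t,\hr_t)$.

\begin{thm}[Amini--Mirrahimi--Rouchon]\label{thm:main}
Let $(\rho_t,\hr_t)$ solve~\eqref{eq:true} and~\eqref{eq:filter}, with arbitrary
$\rho_0,\hr_0\in\DD$. Then $\EE(F_t\mid\FF_s)\ge F_s$ for all $t\ge s\ge0$. In
particular,
\[
\EE\big(F(\rho_t,\hr_t)\mid\rho_s,\hr_s\big)\ge F(\rho_s,\hr_s).
\]
\end{thm}

Nothing is assumed about the ranks or the supports of the two states.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The argument has two steps.
\begin{itemize}
\item Step 1 shows that one random matrix $U_t$ propagates both states, the
second up to a scalar factor, and that $U_t^\dag U_t$ is a martingale.
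\item Step 2 writes the fidelity in terms of a norm and concludes.
\end{itemize}
Besides It\^o's product rule, we need one textbook fact
\cite[Chapter~1, Section~6]{YZ}.

\begin{quote}
\textbf{Linear equations.} Consider a finite-dimensional linear It\^o equation
whose coefficients are progressively measurable and bounded on bounded time
intervals. For each bounded initial value, measurable at the initial time, it
has exactly one continuous adapted solution. The supremum of the norm of this
solution over a bounded time interval has finite moments of all orders.
\end{quote}

\noindent\textbf{Step 1.} Given the solution $(\rho_t,\hr_t)$, define
\begin{align*}
a_t&:=\half\Tr\big((L+L^\dag)\rho_t\big), &
\delta_t&:=\Tr\big((L+L^\dag)(\hr_t-\rho_t)\big),\\
B_t&:=L-a_t\II, &
K_t&:=-\tfrac{i}{\hbar}H-\half L^\dag L+a_tL-\half a_t^2\,\II .
\end{align*}
These processes are bounded on bounded time intervals, and $a_t,\delta_t$ are
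real. For every matrix $\sigma$,
\begin{equation}\label{eq:alg}
K_t\sigma+\sigma K_t^\dag+B_t\sigma B_t^\dag=\GG(\sigma),\qquad
K_t^\dag+K_t+B_t^\dag B_t=0,
\end{equation}
because the terms containing $a_t$ cancel when the products are expanded. Let
$U_t\in\CC^{N\times N}$ and $r_t\in\mathbb R$ solve the linear equations
\[
dU_t=K_tU_t\,dt+B_tU_t\,dW_t,\quad U_0=\II,
\qquad\qquad dr_t=\delta_t r_t\,dW_t,\quad r_0=1.
\]
The first has the coefficients of the usual stochastic Schr\"odinger
equation~\cite{BG}, evaluated along the true trajectory. The second gives
$r_t=\exp\big(\int_0^t\delta_u\,dW_u-\half\int_0^t\delta_u^2\,du\big)>0$.

\begin{lem}\label{lem:U}
The processes $U_t^\dag U_t$ and $r_t$ are martingales, and
\begin{equation}\label{eq:rep}
\rho_t=U_t\,\rho_0\,U_t^\dag,\qquad r_t\,\hr_t=U_t\,\hr_0\,U_t^\dag .
\end{equation}
\end{lem}

\begin{proof}
By the product rule and the second identity in~\eqref{eq:alg},
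\[
d(U_t^\dag U_t)=U_t^\dag(B_t^\dag+B_t)U_t\,dW_t .
\]
This integrand and $\delta_tr_t$ are square integrable by the moment bound, so
$U_t^\dag U_t$ and $r_t$ are martingales.

By the product rule and the first identity in~\eqref{eq:alg}, for
$\sigma_0\in\{\rho_0,\hr_0\}$ the process $\sigma_t=U_t\sigma_0U_t^\dag$ solves
the linear equation
\begin{equation}\label{eq:lin}
d\sigma_t=\GG(\sigma_t)\,dt+(B_t\sigma_t+\sigma_tB_t^\dag)\,dW_t .
\end{equation}
So does $\rho_t$, since $\Lambda(\rho_t)=B_t\rho_t+\rho_tB_t^\dag$. The filter
equation reads $d\hr_t=\GG(\hr_t)\,dt+\Lambda(\hr_t)(dW_t-\delta_t\,dt)$, whence
\begin{align*}
d(r_t\hr_t)
&=r_t\big[\GG(\hr_t)\,dt+\Lambda(\hr_t)(dW_t-\delta_t\,dt)
+\delta_t\hr_t\,dW_t+\delta_t\Lambda(\hr_t)\,dt\big]\\
&=\GG(r_t\hr_t)\,dt+r_t\big(\Lambda(\hr_t)+\delta_t\hr_t\big)\,dW_t .
\end{align*}
As $\Lambda(\hr_t)+\delta_t\hr_t=B_t\hr_t+\hr_tB_t^\dag$, the process $r_t\hr_t$
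solves~\eqref{eq:lin} too. Uniqueness for~\eqref{eq:lin} gives~\eqref{eq:rep}.
\end{proof}

\noindent\textbf{Step 2.} Let $\|A\|_1:=\Tr\sqrt{AA^\dag}$ be the trace norm.

\begin{lem}\label{lem:F}
For all $X,Y\in\CC^{N\times N}$, we have
$F(XX^\dag,YY^\dag)=\|X^\dag Y\|_1^2$.
\end{lem}

\begin{proof}
Put $P=XX^\dag$ and $Q=YY^\dag$. The characteristic polynomial of a product of
two square matrices does not depend on their order. Hence $\sqrt PQ\sqrt P$,
$QP$ and $X^\dag QX=(X^\dag Y)(X^\dag Y)^\dag$ have the same eigenvalues, with
multiplicities. Summing their square roots proves the claim.
\end{proof}

Take $X=U_t\sqrt{\rho_0}$ and $Y=U_t\sqrt{\hr_0}$. By the two lemmas,
\begin{equation}\label{eq:key}
Z_t:=\sqrt{\rho_0}\;U_t^\dag U_t\,\sqrt{\hr_0}\quad\text{is a martingale, and}
\quad \|Z_t\|_1^2=F(\rho_t,r_t\hr_t)=r_tF_t .
\end{equation}
Let $t\ge s$ and write $\EE_s$ for $\EE(\,\cdot\mid\FF_s)$. The triangle
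inequality, followed by the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:line}
r_sF_s=\|\EE_sZ_t\|_1^2\le\big(\EE_s\|Z_t\|_1\big)^2
=\big(\EE_s\sqrt{r_tF_t}\,\big)^2\le\EE_s(r_t)\,\EE_s(F_t)=r_s\,\EE_s(F_t).
\end{equation}
Dividing by $r_s>0$, we get $\EE_s(F_t)\ge F_s$. Conditioning this inequality on
the $\FF_s$-measurable pair $(\rho_s,\hr_s)$ gives the last assertion of
Theorem~\ref{thm:main}.\qed

\section{Analytical Test}\label{sec:test}

For a two-level system the objects above can be computed by hand. We borrow the
measurement operator and initial states of the simulation in~\cite{AMR}, but set
$H=0$:
\[
L=\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\rho_0=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix},\qquad
\hr_0=\begin{pmatrix}1/3&0\\0&2/3\end{pmatrix}.
\]
By~\eqref{eq:true}, $x_t:=\Tr(\sigma_z\rho_t)\in[-1,1]$ satisfies
$dx_t=2(1-x_t^2)\,dW_t$. The matrix $U_t$ is diagonal, so~\eqref{eq:rep} gives
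$U_t^\dag U_t=\II+x_t\sigma_z$ and $r_t=1-x_t/3$. Both are visibly martingales.
For $2\times2$ matrices, $\|Z\|_1^2=\Tr(ZZ^\dag)+2|\det Z|$, and~\eqref{eq:key}
becomes
\[
F_t=1-\frac{3-\sqrt6}{2}\cdot\frac{1-x_t^2}{3-x_t}.
\]
By It\^o's formula the drift of $F_t$ is
$16(3-\sqrt6)(1-x_t^2)^2/(3-x_t)^3$. It is nonnegative, in agreement with
Theorem~\ref{thm:main}.

\section{Concluding remarks}\label{sec:end}

The last section of~\cite{AMR} proposes an extension to several channels, some
of which are not read. It was proved in~\cite[Theorem~5]{APR}, together with the
case of jumps, which we do not treat. Our argument covers the diffusive
extension with one more standard fact: $\sqrt F$ is continuous and jointly
concave on pairs of positive semidefinite matrices~\cite[Section~3.2]{Wat}.

Take matrices $L_1,\dots,L_n$, subject to the same conditions as $L$, with
associated maps $\LL_\mu$ and $\Lambda_\mu$. Only the first $m\le n$ channels
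are read. Now set
$\GG(\rho):=-\tfrac i\hbar(H\rho-\rho H)+\sum_{\mu\le n}\LL_\mu(\rho)$ and
$\delta^\mu_t:=\Tr\big((L_\mu+L_\mu^\dag)(\hr_t-\rho_t)\big)$. For an
$m$-dimensional $(\FF_t)$-Wiener process $(W^1,\dots,W^m)$, the equations are
\begin{equation}\label{eq:gen}
\begin{aligned}
d\rho_t&=\GG(\rho_t)\,dt+\sum_{\mu\le m}\Lambda_\mu(\rho_t)\,dW^\mu_t,\\
d\hr_t&=\GG(\hr_t)\,dt
+\sum_{\mu\le m}\Lambda_\mu(\hr_t)\,(dW^\mu_t-\delta^\mu_t\,dt).
\end{aligned}
\end{equation}
For instance, a detector of efficiency $\eta$ corresponds to $m=1$, $n=2$,
$L_1=\sqrt\eta\,L$ and $L_2=\sqrt{1-\eta}\,L$.

\begin{prop}
For every $\DD\times\DD$-valued solution of~\eqref{eq:gen}, the fidelity $F_t$
is a submartingale.
\end{prop}

\begin{proof}
Take independent Wiener processes $W^{m+1},\dots,W^n$ on a second probability
space $\Omega'$. We work on $\Omega\times\Omega'$ with the product filtration,
and write $\EE'$ for integration over $\Omega'$. Put
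$a^\mu=\half\Tr\big((L_\mu+L_\mu^\dag)\rho_t\big)$ for $\mu\le m$, put $a^\mu=0$
for $\mu>m$, and set
\[
B_\mu=L_\mu-a^\mu\II,\qquad
K=-\tfrac i\hbar H+\sum_{\mu\le n}
\big(-\half L_\mu^\dag L_\mu+a^\mu L_\mu-\half(a^\mu)^2\,\II\big).
\]
Fix $s$. Starting from $U_s=\II$ and $r_s=1$, solve for $t\ge s$
\[
dU_t=KU_t\,dt+\sum_{\mu\le n}B_\mu U_t\,dW^\mu_t,\qquad
dr_t=r_t\sum_{\mu\le m}\delta^\mu_t\,dW^\mu_t .
\]
The computations of Lemma~\ref{lem:U}, summed over $\mu$, show that
$U_t^\dag U_t$ and $r_t$ are martingales and that $\rho_t$ and $r_t\hr_t$ solve
\begin{equation}\label{eq:lingen}
d\sigma_t=\GG(\sigma_t)\,dt
+\sum_{\mu\le m}(B_\mu\sigma_t+\sigma_tB_\mu^\dag)\,dW^\mu_t .
\end{equation}
They also show that $U_t\sigma_sU_t^\dag$, for $\sigma_s\in\{\rho_s,\hr_s\}$,
solves the same equation with the sum extended to $\mu\le n$.

The operation $\EE'$ commutes with the integrals in $dt$ and in $dW^\mu$ for
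$\mu\le m$, and it annihilates those with $\mu>m$. For the stochastic integrals
this is immediate for step integrands, and it extends to square-integrable ones
by It\^o's isometry. The coefficients do not depend on the point of $\Omega'$,
so $\EE'(U_t\sigma_sU_t^\dag)$ solves~\eqref{eq:lingen}. With
$X=U_t\sqrt{\rho_s}$ and $Y=U_t\sqrt{\hr_s}$, uniqueness gives
\[
\rho_t=\EE'(XX^\dag),\qquad r_t\hr_t=\EE'(YY^\dag).
\]
The process $Z_t:=\EE'(X^\dag Y)$, $t\ge s$, is an $(\FF_t)$-martingale. By
Lemma~\ref{lem:F} and Jensen's inequality for $\sqrt F$,
\[
\|Z_t\|_1\le\EE'\|X^\dag Y\|_1=\EE'\sqrt{F(XX^\dag,YY^\dag)}\le\sqrt{r_tF_t},
\]
with equality throughout at $t=s$. Thus~\eqref{eq:line} holds with its middle
equality replaced by $\le$, and $\EE_s(F_t)\ge F_s$.
\end{proof}

\end{document}
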